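# Linear Convergence of Generalized Policy Mirror Descent: A Short Proof via a Lower Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers are used in reinforcement learning (RL) to make a policy exploratory, sparse or safe. Zhan et al. (2023) proved that generalized policy mirror descent (GPMD) solves a regularized Markov decision process at a dimension-free linear rate, for every learning rate and every convex regularizer.

We give a short, self-contained proof of their theorem. After subtracting a constant that the algorithm cannot detect, the rescaled dual variable of GPMD is a lower estimate of the current Q-function. A single chain of inequalities then shows that its distance to the optimal Q-function contracts at every step. The proof uses no performance difference lemma, three-point identity, Lagrange multiplier, Bellman optimality operator or matrix recursion. It recovers the original rate and initial constant, and improves two prefactors. The same three steps also prove the guarantees of Zhan et al. for inexact evaluation and inexact updates.

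**Keywords:** policy mirror descent, regularization, policy iteration, linear convergence

## 1 Introduction

Many RL methods improve a policy by taking first-order steps on its value function. Natural policy gradient (NPG) (Kakade, 2001) and policy mirror descent (PMD) (Lan, 2023) are standard examples. The value function is not concave in the policy, so their global convergence calls for arguments specific to Markov decision processes (MDPs).

For regularized MDPs, Zhan et al. (2023) obtained a particularly general guarantee. Their algorithm, GPMD, converges linearly in the $\ell_\infty$ norm from any starting point and with any constant learning rate. The regularizer need not be smooth or strongly convex. This paper asks how little is needed to prove that result.

### 1.1 The role of averaging

GPMD maintains a dual variable $\xi^{(k)}$, originally introduced as a substitute for a subgradient of the regularizer. Let $\tau$ be the regularization parameter. We use only three properties of $\tau\xi^{(k)}$.

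- *It is an average.* Each iteration moves it a fixed fraction of the way towards the current Q-function.
- *The policy is greedy for it.* This follows by collecting terms in the update rule.
- *Its level is irrelevant.* Subtracting one number from all its entries leaves the greedy policies unchanged.

The third property lets us start the average below the Q-function. It then stays below, because the Q-functions increase.

### 1.2 Main contributions

Our proof rests on the following observation. Suppose a policy $\pi$ is greedy for a vector $q$ lying below its own Q-function. Then the value of $\pi$ is within $\|Q^\star-q\|_\infty$ of optimal, with no factor depending on the horizon. This leads to two results.

- **Exact GPMD.** We prove all of Theorem 1 of Zhan et al. (2023) from one scalar recursion, $e_{k+1}\le\rho e_k$. The prefactor of the value bound improves from $\gamma+2$ to $1$, where $\gamma$ is the discount factor. The policy bound improves by a factor of two.
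- **Approximate GPMD.** A slightly larger shift absorbs evaluation and optimization errors. This proves their Theorem 2, with the same error constants, again from one scalar recursion.

The algorithm and the rates are due to Zhan et al. Our contribution is the argument.

### 1.3 Related works

**Global convergence of policy mirror descent.** Cen et al. (2022) analyzed entropy-regularized NPG through a linear system of error terms, and Zhan et al. (2023) extended that method to general regularizers. Lan (2023) combined the performance difference lemma with a three-point inequality. For unregularized PMD with adaptive learning rates, Johnson et al. (2023) removed the performance difference lemma from the main recursion.

**Averaging and policy iteration.** The view of mirror descent in RL as a greedy step on averaged Q-functions appears in Vieillard et al. (2020). The closest work in method is Nanda and Chen (2026). They treat unregularized NPG and policy dual averaging as smoothed policy iteration, derive monotonic improvement from greediness, and then solve a contractive recursion. We follow this two-stage plan, which goes back to the classical analysis of policy iteration (Howard, 1960; Puterman, 1994).

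**Constant shifts.** Lowering the initial estimate by a constant is a familiar device for optimistic policy iteration (Bertsekas and Tsitsiklis, 1996). Liu et al. (2025) apply it to PMD with a temporal-difference critic. Chen et al. (2026) use a decaying correction to place such a critic below the true regularized Q-function, together with a three-point inequality and an auxiliary state distribution. We borrow the device from this line of work. The shifts in those two papers enforce a one-sided Bellman inequality and carry a factor $1/(1-\gamma)$. We enforce only the weaker condition $q\le Q^\pi$, and this is what preserves the constant of Zhan et al.

### 1.4 Notation

We write $\Delta(\mathcal A)$ for the probability simplex over $\mathcal A$. For $q\in\mathbb R^{\mathcal S\times\mathcal A}$ and a policy $\pi$, we abbreviate $q(s)=q(s,\cdot)$ and $\pi(s)=\pi(\cdot\,|\,s)$. Inequalities between vectors are entrywise, and a scalar added to a vector is added to every entry. All value functions are regularized, so we omit the usual subscript $\tau$.

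## 2 Model and algorithms

### 2.1 Problem settings

**Regularized MDP.** Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward function $r$, a discount factor $\gamma\in[0,1)$ and a parameter $\tau>0$. Each state has a regularizer $h_s:\Delta(\mathcal A)\to\mathbb R\cup\{+\infty\}$. A policy assigns to each state a distribution $\pi(s)$ with $h_s(\pi(s))<\infty$. Its value function and Q-function are

$$
V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau h_{s_t}(\pi(s_t))\big)\,\Big|\,s_0=s\Big],
\qquad Q^\pi=r+\gamma PV^\pi, \tag{1}
$$

where $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

As in Zhan et al. (2023), the setting includes an optimal policy $\pi^\star$. Its value function satisfies $V^\star\ge V^\pi$ for every $\pi$, and its Q-function therefore satisfies $Q^\star\ge Q^\pi$.

**Greedy policies.** For a policy $\pi$ and a vector $q\in\mathbb R^{\mathcal S\times\mathcal A}$, define

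$$
F_\pi(q)(s)=\langle q(s),\pi(s)\rangle-\tau h_s(\pi(s)).
$$

The map $F_\pi$ is affine and order-preserving. Directly from the definitions,

$$
F_\pi(Q^\pi)=V^\pi,\qquad F_\pi(q+c)=F_\pi(q)+c\quad\text{for all }c\in\mathbb R. \tag{2}
$$

We call $\pi$ *greedy for $q$* if, at every state, $\pi(s)$ maximizes $\langle q(s),p\rangle-\tau h_s(p)$ over $p\in\Delta(\mathcal A)$. Equivalently, $F_\pi(q)\ge F_{\pi'}(q)$ for all policies $\pi'$. We call $\pi$ *$\delta$-greedy* if this holds up to an additive error $\delta$. Adding a constant to $q$ affects neither property.

### 2.2 Algorithm: generalized policy mirror descent

GPMD takes a learning rate $\eta>0$, a policy $\pi^{(0)}$ and subgradients $\xi^{(0)}(s)\in\partial h_s(\pi^{(0)}(s))$. Thus

$$
h_s(p)\ge h_s(\pi^{(0)}(s))+\langle\xi^{(0)}(s),p-\pi^{(0)}(s)\rangle\qquad\text{for all }p\in\Delta(\mathcal A). \tag{3}
$$

Write $V^{(k)}$, $Q^{(k)}$ and $F_k$ for $V^\pi$, $Q^\pi$ and $F_\pi$ at $\pi=\pi^{(k)}$, and let $F_\star=F_{\pi^\star}$. In iteration $k$, the algorithm takes $\pi^{(k+1)}(s)$ to be any minimizer over $\Delta(\mathcal A)$ of

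$$
f_s(p)=-\langle Q^{(k)}(s),p\rangle+\tau h_s(p)+\frac1\eta\Big[h_s(p)-h_s(\pi^{(k)}(s))-\langle\xi^{(k)}(s),p-\pi^{(k)}(s)\rangle\Big]. \tag{4}
$$

As in the original formulation, minimizers are taken to exist. The regularizer is finite at any minimizer, since $f_s(\pi^{(k)}(s))$ is finite. The algorithm then sets $\xi^{(k+1)}=(\xi^{(k)}+\eta Q^{(k)})/(1+\eta\tau)$, that is,

$$
\tau\xi^{(k+1)}=\alpha\,\tau\xi^{(k)}+(1-\alpha)Q^{(k)},\qquad \alpha:=\frac1{1+\eta\tau}\in(0,1). \tag{5}
$$

The subproblem (4) enters the analysis only through the following fact, proved in Appendix A.1.

**Lemma 1 (Greedy form).** *For every $k\ge0$, the policy $\pi^{(k)}$ is greedy for $\tau\xi^{(k)}$.*

## 3 Main results

Both theorems use the quantities

$$
\rho:=1-(1-\alpha)(1-\gamma)=\alpha+(1-\alpha)\gamma,\qquad
C_1:=\|Q^\star-Q^{(0)}\|_\infty+2\alpha\|Q^\star-\tau\xi^{(0)}\|_\infty .
$$

### 3.1 Convergence of exact GPMD

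**Theorem 1 (Exact GPMD).** *For every $\eta>0$ and $k\ge0$, the GPMD iterates obey*

$$
\|Q^\star-Q^{(k+1)}\|_\infty\le\gamma\rho^kC_1,\qquad
\|V^\star-V^{(k+1)}\|_\infty\le\rho^kC_1 .
$$

*At every state $s$ where $h_s$ is $1$-strongly convex with respect to the $\ell_1$ norm, they also obey*

$$
\|\pi^\star(s)-\pi^{(k+1)}(s)\|_1\le\frac{\rho^kC_1}{2\tau}.
$$

This contains Theorem 1 of Zhan et al. (2023). That theorem has the same $\rho$ and $C_1$, and its three prefactors are $\gamma$, $\gamma+2$ and $1/\tau$.

**Comparison with Zhan et al. (2023).** The original proof uses six lemmas and quotes the solution of a linear system from Cen et al. (2022). The table shows what replaces each part.

| Task | Original proof | This proof |
|---|---|---|
| Relate $\pi^{(k)}$ to $\xi^{(k)}$ | Lagrangian optimality conditions (their Lemma 1) | Multiply (4) by $1-\alpha$ |
| Show monotonicity | Performance difference and three-point identities (their Lemmas 2, 5, 6) | Two greedy inequalities and policy improvement |
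| Bound the optimality gap | Bellman optimality operator and an error decomposition (their Lemmas 3, 4), then a separate estimate for $V$ | The chain (8) |
| Obtain the rate | A two-dimensional linear system with a forcing term | $e_{k+1}\le\rho e_k$ |

**Comparison with Nanda and Chen (2026, Theorem 4.1).** Their geometric bound has a rate of the same form, but it does not cover Theorem 1. It concerns the unregularized MDP, with a bounded smoothing term whose weight tends to zero. It also prescribes the initial policy and gives the first Q-function full weight in the average.

Their analysis uses the contraction property of a time-varying family of smoothed Bellman operators. Here we compare $\pi^{(k)}$ directly with $\pi^\star$, so no optimality operator is needed. One shift handles every initialization and leaves a recursion with no forcing term.

**Remark 1.** The two value bounds use convexity only to supply (3). That inequality also holds for a nonconvex $h_s$ if $\xi^{(0)}=0$ and $\pi^{(0)}(s)$ minimizes $h_s$. In that case (4) must still be minimized globally.

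### 3.2 Convergence of approximate GPMD

Approximate GPMD has the same initialization and allows two kinds of error.

- *Evaluation error.* In (4) and (5), $Q^{(k)}$ is replaced by an estimate $\widehat Q^{(k)}$ with $\|\widehat Q^{(k)}-Q^{(k)}\|_\infty\le\varepsilon_{\mathsf{eval}}$.
- *Optimization error.* The distribution $\pi^{(k+1)}(s)$ minimizes the resulting objective up to an additive error $\varepsilon_{\mathsf{opt}}$.

**Theorem 2 (Approximate GPMD).** *For every $\eta>0$ and $k\ge0$, the iterates obey*

$$
\|Q^\star-Q^{(k+1)}\|_\infty\le\gamma(\rho^kC_1+C_2),\qquad
\|V^\star-V^{(k+1)}\|_\infty\le\rho^kC_1+C_2,
$$

*where*

$$
C_2:=\frac1{1-\gamma}\left[2\varepsilon_{\mathsf{eval}}+\varepsilon_{\mathsf{opt}}+\frac{2\gamma(\varepsilon_{\mathsf{eval}}+\varepsilon_{\mathsf{opt}})}{(1-\gamma)(1-\alpha)}\right].
$$

*If every $h_s$ is $1$-strongly convex with respect to the $\ell_1$ norm, then $C_2$ may be replaced by*

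$$
C_3:=\frac1{1-\gamma}\left[2\varepsilon_{\mathsf{eval}}+\varepsilon_{\mathsf{opt}}+\frac{\gamma\varepsilon_{\mathsf{eval}}^2}{\tau(1-\gamma)}+\frac{4\gamma\varepsilon_{\mathsf{opt}}}{(1-\gamma)(1-\alpha)}\right],
$$

*and for every state $s$,*

$$
\|\pi^\star(s)-\pi^{(k+1)}(s)\|_1\le\frac{\rho^kC_1+C_3}{\tau}+\sqrt{\frac{2\eta\varepsilon_{\mathsf{opt}}}{1+\eta\tau}}.
$$

The constants $C_2$ and $C_3$ are those of Zhan et al. (2023, Theorem 2). Their bounds on $V$ carry an extra factor $\gamma+2$ and an extra term $(1-\alpha)\varepsilon_{\mathsf{opt}}$. The proof is in Appendix B.

## 4 Analysis for exact GPMD (Theorem 1)

### 4.1 Preparation: basic facts

We need two textbook facts. We state them with slack parameters $\theta$ and $\delta$ for use in Appendix B. In this section both are zero.

**Policy improvement.** The first fact is Howard's improvement principle, proved in Appendix A.2.

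**Lemma 2 (Policy improvement).** *If $F_{\pi'}(Q^\pi)\ge V^\pi-\theta$ for some $\theta\ge0$, then $Q^{\pi'}\ge Q^\pi-\frac{\gamma\theta}{1-\gamma}$. Moreover, $\pi^\star$ is greedy for $Q^\star$.*

**Quadratic growth.** The second fact is needed only for the policy bound of Theorem 1 and the strongly convex case of Theorem 2. Let $h_s$ be $1$-strongly convex with respect to the $\ell_1$ norm, and let $\pi$ be $\delta$-greedy for $q$. Take any policy $\pi'$ and any $t\in(0,1)$, and put $x=\|\pi(s)-\pi'(s)\|_1$. Comparing $\pi(s)$ with $(1-t)\pi(s)+t\pi'(s)$ gives

$$
F_\pi(q)(s)+\delta\ \ge\ (1-t)F_\pi(q)(s)+tF_{\pi'}(q)(s)+\tfrac\tau2t(1-t)x^2 .
$$

Hence

$$
F_\pi(q)(s)-F_{\pi'}(q)(s)\ \ge\ \tfrac\tau2(1-t)x^2-\delta/t. \tag{6}
$$

When $\delta=0$, letting $t\downarrow0$ gives the lower bound $\frac\tau2x^2$.

### 4.2 Proof of Theorem 1

**Step 1: the Q-functions increase.** Let $G=F_{k+1}-F_k$. Lemma 1 gives $G(\tau\xi^{(k)})\le0\le G(\tau\xi^{(k+1)})$. Since $G$ is affine, (5) yields

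$$
(1-\alpha)\,G(Q^{(k)})=G(\tau\xi^{(k+1)})-\alpha\,G(\tau\xi^{(k)})\ge0 .
$$

Thus $F_{k+1}(Q^{(k)})\ge V^{(k)}$, and Lemma 2 gives $Q^{(k+1)}\ge Q^{(k)}$.

**Step 2: a lower estimate and its contraction.** Put $u=\|Q^\star-Q^{(0)}\|_\infty$ and $v=\|Q^\star-\tau\xi^{(0)}\|_\infty$, and define

$$
q^{(k)}:=\tau\xi^{(k)}-\alpha^k(u+v),\qquad e_k:=\|Q^\star-q^{(k)}\|_\infty .
$$

The policy $\pi^{(k)}$ is greedy for $q^{(k)}$, and (5) becomes

$$
q^{(k+1)}=\alpha q^{(k)}+(1-\alpha)Q^{(k)}. \tag{7}
$$

We have $q^{(0)}\le Q^\star-u\le Q^{(0)}$. If $q^{(k)}\le Q^{(k)}$, then (7) and Step 1 give $q^{(k+1)}\le Q^{(k)}\le Q^{(k+1)}$. So $q^{(k)}\le Q^{(k)}$ for all $k$.

Using this inequality, then greediness, then $q^{(k)}\ge Q^\star-e_k$, we obtain

$$
V^{(k)}=F_k(Q^{(k)})\ \ge\ F_k(q^{(k)})\ \ge\ F_\star(q^{(k)})\ \ge\ F_\star(Q^\star)-e_k=V^\star-e_k. \tag{8}
$$

Therefore $\|V^\star-V^{(k)}\|_\infty\le e_k$, and (1) gives $\|Q^\star-Q^{(k)}\|_\infty\le\gamma e_k$. Now (7) implies

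$$
e_{k+1}\ \le\ \alpha e_k+(1-\alpha)\|Q^\star-Q^{(k)}\|_\infty\ \le\ \rho e_k. \tag{9}
$$

Since $e_0\le u+2v$, the first inequality in (9) gives $e_1\le\alpha(u+2v)+(1-\alpha)u=C_1$. Hence $e_{k+1}\le\rho^kC_1$, which proves both value bounds.

**Step 3: controlling the policy error.** Suppose $h_s$ is $1$-strongly convex, and put $x=\|\pi^\star(s)-\pi^{(k)}(s)\|_1$. The policy $\pi^\star$ is greedy for $Q^\star$, and $\pi^{(k)}$ is greedy for $q^{(k)}$. Apply quadratic growth to each, with the other as competitor, and add. The regularizers cancel, leaving

$$
\tau x^2\ \le\ \big\langle Q^\star(s)-q^{(k)}(s),\ \pi^\star(s)-\pi^{(k)}(s)\big\rangle\ \le\ \tfrac12e_kx. \tag{10}
$$

The last inequality holds because the entries of $Q^\star-q^{(k)}$ lie in $[0,e_k]$, while the positive entries of $\pi^\star(s)-\pi^{(k)}(s)$ sum to $x/2$. Thus $x\le e_k/(2\tau)$, and Step 2 completes the proof. $\qquad\blacksquare$

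## 5 Discussion

The linear convergence of GPMD follows from keeping a running average below an increasing sequence of Q-functions. The argument also explains the rate. A fraction $\alpha$ of the old error is retained and the remaining fraction is multiplied by $\gamma$, which gives $\rho=\alpha+(1-\alpha)\gamma$.

Lemma 1 depends on the divergence being generated by the regularizer itself, so the proof does not cover PMD with an unrelated divergence. We also make no claim that $\rho$ or the error floors are optimal. It would be interesting to know whether the smaller contraction factors obtained in related settings (Lan, 2023; Chen et al., 2026) admit equally short proofs.

## Appendix A. Proof of key lemmas

### A.1 Proof of Lemma 1

For $k=0$, the claim is (3) multiplied by $\tau$. For later iterates, multiply (4) by $1-\alpha$. Since $(1-\alpha)/\eta=\alpha\tau$, the update (5) gives

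$$
(1-\alpha)f_s(p)=\tau h_s(p)-\langle\tau\xi^{(k+1)}(s),p\rangle+\text{a term independent of }p. \tag{11}
$$

So minimizing $f_s$ at every state is the same as being greedy for $\tau\xi^{(k+1)}$. $\qquad\blacksquare$

### A.2 Proof of Lemma 2

Let $m$ be the smallest entry of $Q^{\pi'}-Q^\pi$. By (2),

$$
V^{\pi'}=F_{\pi'}(Q^{\pi'})\ge F_{\pi'}(Q^\pi)+m\ge V^\pi-\theta+m .
$$

Then (1) gives $m\ge\gamma(m-\theta)$, which is the first claim.

For the second claim, take any policy $\pi$. At each state, let $\pi'$ use whichever of $\pi(s)$ and $\pi^\star(s)$ makes $F_{\pi'}(Q^\star)(s)$ larger. Then $F_{\pi'}(Q^\star)\ge V^\star$, so $Q^{\pi'}\ge Q^\star$ by the first claim. Consequently,

$$
F_\pi(Q^\star)\le F_{\pi'}(Q^\star)\le F_{\pi'}(Q^{\pi'})=V^{\pi'}\le V^\star=F_\star(Q^\star).\qquad\blacksquare
$$

## Appendix B. Analysis for approximate GPMD (Theorem 2)

Put $\delta=(1-\alpha)\varepsilon_{\mathsf{opt}}$. The identity (11) still holds when $\widehat Q^{(k)}$ replaces $Q^{(k)}$ in (4) and (5). Hence $\pi^{(k)}$ is $\delta$-greedy for $\tau\xi^{(k)}$ for every $k\ge0$. We repeat the three steps of Section 4.2.

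### B.1 Step 1: the Q-functions almost increase

Let $G=F_{k+1}-F_k$. Fix a state $s$ and put $y=\|\pi^{(k+1)}(s)-\pi^{(k)}(s)\|_1\le2$. Then

$$
G(Q^{(k)})(s)\ \ge\ G(\widehat Q^{(k)})(s)-\varepsilon_{\mathsf{eval}}\,y
\ =\ \frac{G(\tau\xi^{(k+1)})(s)-\alpha\,G(\tau\xi^{(k)})(s)}{1-\alpha}-\varepsilon_{\mathsf{eval}}\,y .
$$

Both $G(\tau\xi^{(k+1)})(s)$ and $-G(\tau\xi^{(k)})(s)$ are at least $-\delta$. Therefore

$$
G(Q^{(k)})\ge-\theta_2,\qquad\theta_2:=2\varepsilon_{\mathsf{eval}}+2\varepsilon_{\mathsf{opt}} .
$$

In the strongly convex case, (6) with $t=1/2$ shows that both quantities are at least $\tau y^2/4-2\delta$. Minimizing the resulting quadratic in $y$ gives

$$
G(Q^{(k)})(s)\ \ge\ \frac{\tau y^2}{4(1-\alpha)}-\varepsilon_{\mathsf{eval}}\,y-4\varepsilon_{\mathsf{opt}}\ \ge\ -\theta_3,
\qquad\theta_3:=\frac{(1-\alpha)\varepsilon_{\mathsf{eval}}^2}{\tau}+4\varepsilon_{\mathsf{opt}} .
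$$

Let $(\theta,C)$ be $(\theta_2,C_2)$ in general, or $(\theta_3,C_3)$ in the strongly convex case, and put $\kappa=\gamma\theta/(1-\gamma)$. Lemma 2 gives $Q^{(k+1)}\ge Q^{(k)}-\kappa$. In both cases, the definition of $C$ reads

$$
(1-\rho)C=2(1-\alpha)\varepsilon_{\mathsf{eval}}+\delta+\kappa. \tag{12}
$$

### B.2 Step 2: a lower estimate and its contraction

Keep $u$, $v$ and $q^{(0)}$ from Section 4.2, and define

$$
q^{(k+1)}:=\alpha q^{(k)}+(1-\alpha)\big(\widehat Q^{(k)}-\varepsilon_{\mathsf{eval}}\big)-\kappa,\qquad e_k:=\|Q^\star-q^{(k)}\|_\infty .
$$

Each $q^{(k)}$ differs from $\tau\xi^{(k)}$ by a constant, so $\pi^{(k)}$ is $\delta$-greedy for it. If $q^{(k)}\le Q^{(k)}$, then $q^{(k+1)}\le Q^{(k)}-\kappa\le Q^{(k+1)}$. Hence $q^{(k)}\le Q^{(k)}$ for all $k$.

The chain (8) now loses $\delta$ in its middle inequality. With $E_k:=e_k+\delta$, it gives

$$
\|V^\star-V^{(k)}\|_\infty\le E_k,\qquad\|Q^\star-Q^{(k)}\|_\infty\le\gamma E_k .
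$$

The definition of $q^{(k+1)}$ and (12) imply

$$
E_{k+1}\le\alpha e_k+(1-\alpha)\|Q^\star-Q^{(k)}\|_\infty+(1-\rho)C .
$$

For $k=0$, this gives $E_1\le C_1+(1-\rho)C\le C_1+C$. For every $k$, it gives $E_{k+1}\le\rho E_k+(1-\rho)C$. By induction, $E_{k+1}\le\rho^kC_1+C$, which proves all the value bounds.

### B.3 Step 3: controlling the policy error

In the strongly convex case, put $x=\|\pi^\star(s)-\pi^{(k)}(s)\|_1$. Quadratic growth at $\pi^\star$ and $\delta$-greediness of $\pi^{(k)}$ give

$$
F_\star(Q^\star)(s)-F_k(Q^\star)(s)\ge\tfrac\tau2x^2,\qquad
F_k(q^{(k)})(s)-F_\star(q^{(k)})(s)\ge-\delta .
$$

Add these and bound the inner product as in (10). The result is $\tau x^2\le e_kx+2\delta$, so

$$
x\le\frac{e_k}{\tau}+\sqrt{\frac{2\delta}{\tau}}=\frac{e_k}{\tau}+\sqrt{\frac{2\eta\varepsilon_{\mathsf{opt}}}{1+\eta\tau}} .
$$

Applying this at index $k+1$, where $e_{k+1}\le E_{k+1}\le\rho^kC_1+C_3$, completes the proof. $\qquad\blacksquare$
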